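# The optimal recourse problem in arbitrary vector spaces: $L^1$-multipliers and sharp bounds for approximate multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex recourse problems with finitely many stages are studied, the decisions lying in arbitrary real vector spaces. Summable multipliers for essentially bounded inequality constraints are shown to exist when the optimal value is finite, the inequalities can be met with a uniform margin $\varepsilon$, recourse is essentially complete, and switching decisions on rare events has little effect on the objective. No interior point or compactness is required of the decision sets.

For an expected cost whose oscillation on the feasible set is at most a summable function $\Delta$, more is true. For each $r>1$, some multiplier dominated pointwise by $r\Delta/\varepsilon$ leaves a duality gap of at most $(r\log\frac r{r-1}-1)E\Delta$. This is the best constant valid for all horizons. In separable Banach spaces, under boundedness and interiority conditions, both results extend to the multipliers for nonanticipativity and contain the theorem of Rockafellar and Wets. In finite dimensions, under these conditions and with closed constraints, essentially complete recourse is also necessary for approximation by bounded multipliers to be uniform over equivalent distributions.

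## 1. Introduction

Let $(\Xi,\mathcal F,\sigma)$ be a complete probability space, and let $\mathcal F_1\subset\dots\subset\mathcal F_N=\mathcal F$ be sigma-fields containing the null sets. At stage $k$, with the information $\mathcal F_k$ in hand, a decision is chosen from a real vector space $X_k$. Put $X=X_1\times\dots\times X_N$, and write $x^k=(x_1,\dots,x_k)$ for $x\in X$.

The inequality constraints are indexed by a compact metric space $S$, for instance $\{1,\dots,m\}$. For each $\xi$ we are given a convex set $U(\xi)\subset X$ and a mapping $f(\xi,\cdot):U(\xi)\to C(S)$ whose components $f_s(\xi,\cdot)$ are convex. Define

$$D(\xi)=\{x\in U(\xi)\mid f_s(\xi,x)\le0\text{ for all }s\in S\},\qquad D^k(\xi)=\{x^k\mid x\in D(\xi)\}.$$

The argument $\xi$ will often be suppressed, and functions equal almost surely (a.s.) are identified.

The *recourse functions* form a convex class $\mathcal A$ of functions $u:\Xi\to X$ such that $u\in U$ a.s. and $f(u):\Xi\to C(S)$ is measurable and essentially bounded. We call $u\in\mathcal A$ *feasible* if $u\in D$ a.s. Given a convex functional $I:\mathcal A\to\mathbb R$, the problem is:

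**P** Minimize $I(u)$ over all feasible $u\in\mathcal A$.

Its infimum is denoted by $v$. The flow of information enters through the first and third of the following conditions.

**(A)** *Switching.* Let $u,u'\in\mathcal A$ agree a.s. in their first $k-1$ components. Then $1_Au'+1_{A^c}u\in\mathcal A$ for every $A\in\mathcal F_k$. Moreover, if the sets $A_n\in\mathcal F_k$ decrease and $\sigma(A_n)\to0$, then

$$\liminf_n I(1_{A_n}u'+1_{A_n^c}u)\le I(u).\tag{1.1}$$

**(B)** *Strict feasibility.* There are $\tilde u\in\mathcal A$ and $\varepsilon>0$ with $\max_s f_s(\tilde u)\le-\varepsilon$ a.s.

**(C)** *Essentially complete recourse.* For every $u\in\mathcal A$, the event $\{u^k\in D^k\}$ belongs to $\mathcal F_k$ for each $k$, and there is a feasible $\hat u$ such that

$$\hat u^k=u^k\quad\text{a.s. on }\{u^k\in D^k\},\qquad k=1,\dots,N.$$

Thus a plan can be followed for as long as it has a feasible completion, and then abandoned safely. Lemma 2 will show that (C) follows from the original hypotheses of [1], where $D^k$ is required to be $\mathcal F_k$-measurable.

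The principal objective is an *expected cost*

$$I(u)=Ef_0(u),\tag{1.2}$$

where $f_0(\xi,\cdot)$ is finite and convex on $U(\xi)$, and $f_0(u)$ is summable for $u\in\mathcal A$. It satisfies (1.1) by dominated convergence. So does $I(u)=\rho(f_0(u))$, if the costs $f_0(u)$ lie in $L^q$, $1\le q<\infty$, and $\rho$ is convex, nondecreasing and continuous on $L^q$.

Let $\mathcal Y$ consist of the weak\* measurable functions $y$ from $\Xi$ to the nonnegative measures on $S$ whose total mass $|y|$ is summable. For finite $S$ this is the nonnegative cone of $L^1_m$. The Lagrangian and the constraint violation are

$$L(u,y)=I(u)+E\langle y,f(u)\rangle,\qquad V(u)=\max\{0,\max_s f_s(u)\}.$$

Rockafellar and Wets [1, Thm. 1] obtained summable multipliers for an expected cost with $X=\mathbb R^n$ and $S$ finite. Their sets $D(\xi)$ are closed and uniformly bounded, and contain a ball of fixed radius about $\tilde u(\xi)$. They take from [2] a multiplier $p$ for nonanticipativity and then construct $y$ scenario by scenario.

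Pennanen and Perkkiö [3], [4] removed the boundedness and replaced the ball by conditions of relative interiority. Their decisions remain finite-dimensional, and $y$ is found together with $p$. Geiersbach and Wollner [5] and Geiersbach and Hintermüller [6] treat two stages in reflexive separable Banach spaces. For summability they require every admissible first decision to have a feasible recourse. Objectives other than expectations appear in [6] and [7]. Dentcheva and Ruszczyński [8] treat nonlinear problems under a subregularity hypothesis on the recourse. Several of these works also dualize equations, which here remain inside $U$, so our results do not contain theirs in every respect.

We go beyond this theory in two ways. First, Theorem 1 produces $y$ for any finite number of stages with no topology on the decisions. It applies even when no summable $p$ exists. Second, Theorems 2 and 3 give a new conclusion in the very setting of [1]. Although exact multipliers need have no integrability beyond $L^1$, approximate ones obey an explicit pointwise bound that does not involve the dimension, the horizon or the distribution. Theorem 5 shows that the constant in Theorem 2 is optimal. Theorem 4 shows that, in the setting of [1], the stronger conclusion characterizes essentially complete recourse.

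The removal of singular functionals one stage at a time goes back to [2] and to Evstigneev [9]. Contraction toward a strictly feasible point is the device behind Robinson's error bound [10]. Our contribution to the method is to apply these ideas to $N$ scalar functions, the gauges of the projections $D^k$, and to average over the contraction factor.

## 2. Basic results

Both theorems of this section are proved by first estimating a penalized problem and then linearizing the penalty. Three classical facts are needed.

(i) *The Mazur–Orlicz theorem* [11]. Let $Q$ be a finite sublinear function on a vector space $W$, and let $K\subset\mathbb R\times W$ be convex. If $a+Q(z)\ge b$ for all $(a,z)\in K$, there is a linear $\mu\le Q$ with $a+\mu(z)\ge b$ for all $(a,z)\in K$.

(ii) *The Yosida–Hewitt decomposition* [12]. A positive linear functional on $L^\infty(\mathcal F_k)$ has the form $\mu(z)=E[\lambda z]+\mu^\circ(z)$. Here $0\le\lambda\in L^1(\mathcal F_k)$, and there are decreasing sets $A_n\in\mathcal F_k$ with $\sigma(A_n)\to0$ such that $\mu^\circ(z)=0$ whenever $z$ vanishes on some $A_n$.

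(iii) For a finite measure $\nu$ and a separable Banach space $Z$, every continuous linear functional on $L^1(\nu;Z)$ is given by a bounded weak\* measurable function with values in $Z^*$ [13, Chap. VII].

**LEMMA 1.** *Let $w\ge0$ be summable and $b\in\mathbb R$.*

(a) *Let $q$ be continuous and sublinear on a separable Banach space $Z$, and let $K\subset\mathbb R\times L^\infty(Z)$ be convex. Suppose $a+E[wq(z)]\ge b$ on $K$. Then there is a weak\* measurable $\eta:\Xi\to Z^*$ with $\langle\eta,\cdot\rangle\le wq(\cdot)$ a.s. and $a+E\langle\eta,z\rangle\ge b$ on $K$.*

(b) *If $I(u)+E[wV(u)]\ge b$ on $\mathcal A$, there is $y\in\mathcal Y$ with $|y|\le w$ a.s. and $L(u,y)\ge b$ on $\mathcal A$.*

*Proof.* Apply (i) with $Q(z)=E[wq(z)]$. The resulting $\mu$ satisfies $|\mu(z)|\le cE[w\|z\|]$ for some constant $c$. By (iii), with $d\nu=w\,d\sigma$, it has the form $E\langle\eta,z\rangle$. Testing $\mu\le Q$ on the functions $1_Az_j$, with $A\in\mathcal F$ and $(z_j)$ dense in $Z$, gives the pointwise inequality. This proves (a).

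For (b), take $Z=C(S)$, $q(z)=\max\{0,\max z\}$ and

$$K=\{(a,z)\mid a\ge I(u)\text{ and }z\ge f(u)\text{ a.s. for some }u\in\mathcal A\}.$$

This set is convex, and $q$ is nondecreasing, so (a) applies. A linear functional majorized by $w(\xi)q$ is a nonnegative measure of mass at most $w(\xi)$. ∎

**THEOREM 1.** *Assume* (A), (B), (C) *and $v>-\infty$. Then there is $\bar y\in\mathcal Y$ with*

$$\inf_{u\in\mathcal A}L(u,\bar y)=v,\qquad \varepsilon E|\bar y|\le I(\tilde u)-v.\tag{2.1}$$

*A function $\bar u\in\mathcal A$ solves* P *if and only if $(\bar u,\bar y)$ is a saddle point of $L$ on $\mathcal A\times\mathcal Y$.*

*Proof.* For $u\in\mathcal A$ and $t\ge1$, put $u[t]=\tilde u+(u-\tilde u)/t\in\mathcal A$. Define pointwise

$$\gamma_k(u)=\inf\{t\ge1\mid u[t]^k\in D^k\}.$$

This is the larger of 1 and the gauge of the convex set $D^k-\tilde u^k$ at $u^k-\tilde u^k$. It is therefore convex in $u$, and $u[t]^k\in D^k$ wherever $t>\gamma_k(u)$. The infimum can be restricted to rational $t$, so $\gamma_k(u)$ is $\mathcal F_k$-measurable by (C). Convexity and (B) give $f_s(u[t])\le(V(u)-(t-1)\varepsilon)/t$, whence

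$$1\le\gamma_k(u)\le\gamma_N(u)\le1+V(u)/\varepsilon.\tag{2.2}$$

In particular, $\gamma_k(u)$ is essentially bounded.

Let $\mathcal C_k=\{u\in\mathcal A\mid u^k\in D^k\text{ a.s.}\}$ and $\mathcal C_0=\mathcal A$. We construct nonnegative summable functions $\lambda_N,\dots,\lambda_1$ such that, for $k=N,\dots,0$,

$$H_k(u):=I(u)+\sum_{j>k}E[\lambda_j(\gamma_j(u)-1)]\ge v\quad\text{for all }u\in\mathcal C_k.\tag{2.3}$$

For $k=N$ this is the definition of $v$. Suppose it holds for some $k\ge1$.

The functional $H_k$ is finite and convex on $\mathcal A$, and $H_k(\tilde u)=I(\tilde u)$. If $u\in\mathcal A$ and $t>\|\gamma_k(u)\|_\infty$, then $u[t]\in\mathcal C_k$, so that

$$tv\le tH_k(u[t])\le H_k(u)+(t-1)I(\tilde u).$$

With $c=I(\tilde u)-v\ge0$, we obtain

$$H_k(u)+c\|\gamma_k(u)-1\|_\infty\ge v\quad\text{for all }u\in\mathcal A.$$

Apply (i) on $L^\infty(\mathcal F_k)$ with $Q(z)=c\|z^+\|_\infty$. For $K$ take the pairs $(a,z)$ such that $a\ge H_k(u)$ and $z\ge\gamma_k(u)-1$ for some $u\in\mathcal A$. This yields a positive functional $\mu$ with

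$$H_k(u)+\mu(\gamma_k(u)-1)\ge v\quad\text{for all }u\in\mathcal A.\tag{2.4}$$

Let $\lambda_k$, $\mu^\circ$ and $A_n$ be given by (ii).

Now fix $u\in\mathcal C_{k-1}$. The function $\hat u$ in (C) agrees a.s. with $u$ in its first $k-1$ components. Hence $u_{(n)}=1_{A_n}\hat u+1_{A_n^c}u$ belongs to $\mathcal A$ by (A). Since $\hat u$ is feasible,

$$\gamma_j(u_{(n)})-1=1_{A_n^c}(\gamma_j(u)-1)\quad\text{for every }j.$$

When $u_{(n)}$ is inserted in (2.4), the term involving $\mu^\circ$ therefore vanishes, and we get

$$I(u_{(n)})+\sum_{j\ge k}E[\lambda_j(\gamma_j(u)-1)]\ge v.$$

By (1.1), $H_{k-1}(u)\ge v$. The induction is complete.

Put $w=(\lambda_1+\dots+\lambda_N)/\varepsilon$. From (2.2) and the case $k=0$ of (2.3), $I(u)+E[wV(u)]\ge v$ on $\mathcal A$. Lemma 1(b) supplies $\bar y$ with $L(\cdot,\bar y)\ge v$. Since $L(u,\bar y)\le I(u)$ for feasible $u$, the equation in (2.1) follows. The inequality follows from

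$$v\le L(\tilde u,\bar y)\le I(\tilde u)-\varepsilon E|\bar y|.$$

Finally, $\sup_yL(u,y)$ equals $I(u)$ for feasible $u$ and $+\infty$ otherwise. Together with (2.1), this gives the assertion about saddle points. ∎

Condition (1.1) cannot be omitted. Take $N=1$, $\xi$ uniform on $[0,1]$, $U=[0,2]$, $f(\xi,x)=\xi-x$, and $I(u)=\operatorname{ess\,sup}u$ on all measurable selections of $U$. Then $v=1$. The inequality $L(1,y)\ge1$ forces $y=0$, and then $L(0,y)=0$.

We turn to pointwise bounds. For $r>1$, let

$$\kappa(r)=r\log\frac r{r-1}-1=\sum_{j\ge1}\frac1{(j+1)r^j},\qquad\text{so that}\quad \frac1{2r}<\kappa(r)<\frac1{2(r-1)}.$$

**THEOREM 2.** *Assume* (B) *and* (C), *and let $I$ be the expected cost* (1.2). *Suppose there are summable functions $\alpha$ and $\Delta$ such that, almost surely,*

$$\alpha(\xi)-\Delta(\xi)\le f_0(\xi,x)\le\alpha(\xi)\quad\text{for all }x\in D(\xi).\tag{2.5}$$

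*Then for every $r>1$ there is $y\in\mathcal Y$ with $|y|\le r\Delta/\varepsilon$ a.s. and*

$$\inf_{u\in\mathcal A}L(u,y)\ \ge\ v-\kappa(r)(E\alpha-v)\ \ge\ v-\kappa(r)E\Delta.\tag{2.6}$$

*Proof.* Put $g=\alpha-f_0$, which is concave in $x$, and $G=E\alpha-v$. By (2.5), $0\le G\le E\Delta$, which gives the second inequality in (2.6). For the first we shall use only these consequences of (2.5):

$$g(\tilde u)\ge0,\qquad g\le\Delta\text{ on }D,\qquad Eg^+(u')\le G\text{ for every feasible }u'.\tag{2.7}$$

Fix $u\in\mathcal A$ and write $\gamma=\gamma_N(u)$. The properties of $\gamma$ established above did not use (A). Concavity and $g(\tilde u)\ge0$ imply

$$g^+(u)\le t\,g^+(u[t]),\qquad t\ge1.\tag{2.8}$$

Wherever $t>\gamma$, we have $u[t]\in D$. Letting $t$ decrease to $\gamma$ pointwise gives

$$g^+(u)\le\gamma\Delta.\tag{2.9}$$

For fixed $t$, condition (C) provides a feasible function equal to $u[t]$ on $\{\gamma<t\}$. Thus (2.7) and (2.8) also give

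$$E[g^+(u)1_{\{\gamma<t\}}]\le tG.\tag{2.10}$$

Let $w=r\Delta/\varepsilon$ and $T=r/(r-1)$. By (2.2) and (2.9),

$$g(u)-wV(u)\ \le\ g^+(u)\Big(\frac r\gamma-(r-1)\Big)\ \le\ g^+(u)\int_1^T\frac r{t^2}1_{\{\gamma<t\}}\,dt.$$

The last step is an equality if $\gamma<T$. Otherwise the middle expression is nonpositive. Taking expectations and using (2.10), we find

$$E[g(u)-wV(u)]\le\int_1^T\frac{rG}t\,dt=(1+\kappa(r))G.$$

In other words,

$$I(u)+E[wV(u)]\ge v-\kappa(r)G\quad\text{for all }u\in\mathcal A.\tag{2.11}$$

Lemma 1(b) finishes the proof. ∎

## 3. Special structures

Once the decision spaces carry a norm, nonanticipativity can be priced as well. We show that this is a further application of §2, and then examine how far the results can be improved.

### A. Decisions in Banach spaces

Call P *standard* if the following hold.

- The $X_k$ are separable Banach spaces, and $X$ has a norm inducing the product topology.
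- The graph of $U$ belongs to $\mathcal F\otimes\mathcal B(X)$, and $f_0$ and $f$ are measurable on it.
- For each bounded $K\subset X$, on $U(\xi)\cap K$ the function $|f_0|$ has a summable bound and $\|f\|$ has a constant bound.
- The sets $D(\xi)$ are nonempty and lie in one bounded set.
- The objective is (1.2), and $\mathcal A=\mathcal U\cap\mathcal N$, where

$$\mathcal U=\{u\in L^\infty(X)\mid u\in U\text{ a.s.}\},\qquad \mathcal N=\{u\in L^\infty(X)\mid\text{each }u_k\text{ is }\mathcal F_k\text{-measurable}\}.$$

A standard problem satisfies (A), and it satisfies (2.5) for suitable $\alpha$ and $\Delta$.

Call $D$ *nonanticipative* if for each $k$ there is a set $G_k\in\mathcal F_k\otimes\mathcal B(X)$ with

$$D^k(\xi)=\{x^k\mid(\xi,x)\in G_k\}\quad\text{a.s.}$$

This holds when each $D^k$ is closed-valued and $\mathcal F_k$-measurable, as in [1]. One then takes the product of its graph with the remaining decision spaces.

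We use the projection and selection theorems [14, Thms. III.22 and III.23]. For a product measurable subset of a complete probability space times a Polish space, they assert that the projection on the first factor is measurable and that there is a measurable selection over this projection.

**LEMMA 2.** *If* P *is standard and $D$ is nonanticipative, the assertions of* (C) *hold for every $u\in\mathcal N$, whether or not $u\in\mathcal U$.*

*Proof.* Up to a null set, $B_k=\{u^k\in D^k\}$ is the projection of $\{(\xi,x)\in G_k\mid x^k=u^k(\xi)\}$. Hence $B_k\in\mathcal F_k$. Also $B_k\subset B_{k-1}$.

Suppose that a nonanticipative $\hat u^{k-1}\in D^{k-1}$ has been constructed, equal to $u^{k-1}$ on $B_{k-1}$. (For $k=1$ nothing is supposed.) The set

$$\{(\xi,x)\in G_k\mid x^{k-1}=\hat u^{k-1}(\xi)\}$$

has nonempty sections a.s., because $D^{k-1}$ is the projection of $D^k$. Choose an $\mathcal F_k$-measurable selection $x$, and put $\hat u_k=u_k$ on $B_k$ and $\hat u_k=x_k$ elsewhere. Then $\hat u^k\in D^k$ a.s. and $\hat u^k=u^k$ on $B_k$. After $N$ steps we have a nonanticipative selection of $D$, which is essentially bounded and hence feasible. ∎

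Let $\mathcal M$ consist of the weak\* measurable $p:\Xi\to X^*$ such that $\|p\|$ is summable and $E\langle p,u\rangle=0$ for all $u\in\mathcal N$. As in [1], define

$$h(\xi,x,y,p)=f_0(\xi,x)+\langle y,f(\xi,x)\rangle-\langle p,x\rangle,\qquad J(y,p)=\inf_{u\in\mathcal U}Eh(u,y,p).$$

The dual problem is:

**D** Maximize $J(y,p)$ over $\mathcal Y\times\mathcal M$.

Clearly $J\le v$. With $B$ the closed unit ball of $X$, we strengthen (B) as follows.

**(B′)** There are $\tilde u\in\mathcal N$ and $\varepsilon>0$ such that, a.s., $\tilde u+\varepsilon B\subset U$ and $\max_sf_s\le-\varepsilon$ on $\tilde u+\varepsilon B$.

**THEOREM 3.** *Let* P *be standard, let $D$ be nonanticipative, and assume* (B′).

(a) *Problem* D *has a solution $(\bar y,\bar p)$, and $J(\bar y,\bar p)=v$. A feasible $\bar u$ is optimal if and only if, almost surely,*

$$\langle\bar y,f(\bar u)\rangle=0,\qquad h(\bar u,\bar y,\bar p)=\min_{x\in U}h(x,\bar y,\bar p).\tag{3.1}$$

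(b) *For $\alpha,\Delta$ as in* (2.5) *and every $r>1$, there is $(y,p)\in\mathcal Y\times\mathcal M$ with*

$$|y|+\|p\|\le r\Delta/\varepsilon\ \text{ a.s.},\qquad J(y,p)\ge v-\kappa(r)(E\alpha-v).$$

(c) *If $X$ is reflexive, the sets $U(\xi)$ are closed, and $f_0$ and the $f_s$ are lower semicontinuous in $x$, then* P *has a solution.*

*Proof.* We form a problem P′ with one more stage and one more inequality, indexed by $*$. Let $\mathcal F_{N+1}=\mathcal F$, $X_{N+1}=\mathbb R\times X$ and

$$U'(\xi)=\{(u,\theta,\theta x)\mid u\in X,\ 0\le\theta\le1,\ x\in U(\xi)\}.$$

On this convex set define

$$\begin{aligned}
f_0'&=\theta f_0(x)+(1-\theta)\alpha,\\
f_s'&=\theta f_s(x)-(1-\theta)\varepsilon,\qquad s\in S,\\
f_*'&=\|u-\theta x-(1-\theta)\tilde u\|-(1-\theta)\varepsilon.
\end{aligned}$$

These are well-defined convex functions of $(u,\theta,\theta x)$, since the perspective of a convex function is convex.

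Let $\mathcal A'$ consist of the triples with $u\in\mathcal N$, $x\in\mathcal U$ and $\theta:\Xi\to[0,1]$ measurable. It is convex, because $\mathcal U$ is closed under convex combinations with measurable weights. With the objective $Ef_0'$, condition (A) holds. Condition (B) holds at $(\tilde u,0,0)$ with the same $\varepsilon$.

Let $D'$ be the constraint multifunction of P′. If $(u,\theta,\theta x)\in D'(\xi)$, then $f'_*\le0$ gives $u=\theta x+(1-\theta)x'$ for some $x'\in\tilde u+\varepsilon B$. By (B′), (2.5) and convexity,

$$u\in D(\xi),\qquad f_0(u)\le f_0'(u,\theta,\theta x).\tag{3.2}$$

Conversely, if $u\in D(\xi)$, then $(u,1,u)$ belongs to $D'(\xi)$ and has cost $f_0(u)$. Consequently P′ has value $v$, and $D'^k=D^k$ for $k\le N$.

To verify (C) for P′, use Lemma 2 for the first $N$ stages. At the last stage, keep $(\theta,\theta x)$ on the measurable event that the given triple lies in $D'$, where $\hat u=u$ by (3.2). Off that event use $(1,\hat u)$.

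Problem P′ also satisfies (2.7). Its cost at $(\tilde u,0,0)$ is $\alpha$, and by (3.2) we have on $D'$

$$(\alpha-f_0')^+\le\alpha-f_0(u)\le\Delta.$$

Hence both Theorem 1 and the proof of Theorem 2 apply to P′. Write the multiplier obtained as $(y,w)$, where $w$ is its mass at $*$. Setting $\theta\equiv1$ gives

$$E\big[f_0(x)+\langle y,f(x)\rangle+w\|u-x\|\big]\ge b\quad\text{for all }x\in\mathcal U,\ u\in\mathcal N.$$

In the first case $b=v$. In the second, $b=v-\kappa(r)(E\alpha-v)$ and $|y|+w\le r\Delta/\varepsilon$.

Apply Lemma 1(a), with $q$ the norm of $X$, to the convex set of pairs $(a,u-x)$ with $a\ge E[f_0(x)+\langle y,f(x)\rangle]$. We obtain $p$ with $\|p\|\le w$ and

$$Eh(x,y,p)+E\langle p,u\rangle\ge b\quad\text{for all }x\in\mathcal U,\ u\in\mathcal N.$$

Since $\mathcal N$ is a subspace, $p\in\mathcal M$ and $J(y,p)\ge b$. This proves (b) and the first assertion of (a).

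For feasible $\bar u$ we now have

$$v=J(\bar y,\bar p)\le Eh(\bar u,\bar y,\bar p)=I(\bar u)+E\langle\bar y,f(\bar u)\rangle\le I(\bar u).$$

Optimality means that both inequalities are equations. For the second, this is the first condition in (3.1). For the first, it is implied by the minimum condition in (3.1). If that minimum condition fails, then for some $R$ the product measurable set

$$\{(\xi,x)\mid x\in U,\ \|x\|\le R,\ h(x,\bar y,\bar p)<h(\bar u,\bar y,\bar p)\}$$

has a projection of positive probability. Replacing $\bar u$ there by a measurable selection lowers $Eh$, so the first inequality is strict. This proves (a).

Under the hypotheses of (c), a minimizing sequence is bounded in the reflexive space $L^2(X)$. By Mazur's lemma, suitable convex combinations of its tails converge in norm, and a subsequence of these converges a.s. The limit is nonanticipative and lies a.s. in the closed set $D$. It is optimal by (2.5) and Fatou's lemma. ∎

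The problem of [1] is standard once its sigma-fields are completed. Its strict feasibility conditions, with constant $2\varepsilon$, imply (B′) by taking midpoints. Parts (a) and (c) thus recover the saddle point theorem of [1], and part (b) strengthens it under the same hypotheses.

Condition (B) alone does not yield $p$. Take $N=2$, $X_1=\mathbb R$, $X_2=\{0\}$ and $f\equiv-1$. Let $\mathcal F_1$ be generated by a nonsummable variable $Z\ge1$, and let $\zeta$ be a symmetric random sign independent of $Z$. Put $U=[-1/Z,1/Z]$ and $f_0=\zeta Zx$. The hypotheses of Theorem 1 hold, and $\bar u=0$ is optimal. However, (3.1) would force $\bar p=\zeta Z$, which is not summable.

### B. The finite-dimensional case

Essentially complete recourse is not necessary for the mere existence of multipliers, as finite sample spaces show. It is necessary for the uniformity in Theorem 3(b).

Let $X=\mathbb R^n$ with the Euclidean norm. For a probability $\tau$ equivalent to $\sigma$, a vector $c\in\mathbb R^n$ and $R>0$, put

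$$\Gamma(\tau,c,R)=v-\sup\{J(y,p)\mid(y,p)\in\mathcal Y\times\mathcal M,\ |y|+\|p\|\le R\text{ a.s.}\}.$$

Everything on the right is formed with $\tau$ in place of $\sigma$ and with the cost $f_0(\xi,x)=c\cdot x$.

**THEOREM 4.** *Let* P *be standard, with $X=\mathbb R^n$ and closed sets $D(\xi)$, and assume* (B′). *Then $D$ is nonanticipative if and only if*

$$\lim_{R\to\infty}\ \sup_\tau\Gamma(\tau,c,R)=0\quad\text{for every }c\in\mathbb R^n.\tag{3.3}$$

*Proof.* Let $M>0$ bound the norms of the points of the sets $D(\xi)$. If $D$ is nonanticipative and $c\ne0$, apply Theorem 3(b) under $\tau$, with $\alpha=M\|c\|$, $\Delta=2M\|c\|$ and $r=\varepsilon R/\Delta$. For large $R$ it gives $0\le\Gamma\le\Delta\kappa(\varepsilon R/\Delta)$. For $c=0$ we have $\Gamma=0$. Thus (3.3) holds.

Suppose now that $D$ is not nonanticipative. For rational $c$, let $m_c$ be the essential infimum of the functions $c\cdot u$ with $u$ feasible. There is one countable family of feasible functions realizing all these essential infima. Let $D_0(\xi)\subset D(\xi)$ be the closed convex hull of its values. Then $m_c=\min_{x\in D_0}c\cdot x$ a.s. for every rational $c$.

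By compactness, the projection $D_0^k$ is the closed convex hull of the values of countably many $\mathcal F_k$-measurable functions. Hence $D_0$ is nonanticipative, and it cannot equal $D$ a.s. Wherever the two differ, $D\setminus D_0$ contains a rational point, because $D$ is the closure of its interior. A rational vector strictly separates this point from $D_0$. By countability, there are fixed $x$, $c$ and $\delta>0$ such that

$$A=\{\xi\mid x\in D(\xi),\ m_c(\xi)\ge c\cdot x+\delta\}$$

has positive probability.

For $0<\eta<1$, let $\tau=(1-\eta)\sigma(\cdot\mid A)+\eta\sigma$. Then $\tau(A^c)\le\eta$, and the optimal value under $\tau$ satisfies

$$v\ge c\cdot x+(1-\eta)\delta-2\eta M\|c\|.$$

The function $x'=1_Ax+1_{A^c}\tilde u$ belongs to $\mathcal U$ and lies in $D$ a.s., while the constant $x$ belongs to $\mathcal N$. Every pair $(y,p)$ allowed in the definition of $\Gamma$ therefore satisfies

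$$J(y,p)\le E_\tau[c\cdot x'-p\cdot(x'-x)]\le c\cdot x+2\eta M(\|c\|+R).$$

Letting $\eta\downarrow0$ shows that $\sup_\tau\Gamma(\tau,c,R)\ge\delta$ for every $R$. So (3.3) fails. ∎

### C. Linear models

The limits of Theorems 1 and 2 are already reached by linear problems with scalar decisions and a single dualized inequality.

**THEOREM 5.** (a) *For every summable $Z\ge1$, there is a two-stage linear problem with bounded coefficients, satisfying the hypotheses of Theorem 3, in which $\inf_uL(u,y)=v$ implies $y\ge Z$ a.s.*

(b) *Let $r>1$ and $\kappa'<\kappa(r)$. There is a linear problem on a finite sample space, satisfying the hypotheses of Theorem 2, in which every $y\in\mathcal Y$ with $y\le r\Delta/\varepsilon$ has*

$$\inf_uL(u,y)<v-\kappa'(E\alpha-v).$$

*Proof.* (a) Let $\mathcal F_1$ be trivial and $U=[0,1]^2$, and put

$$f_0=(EZ)x_1+x_2,\qquad f=(1-x_2)/Z-x_1.$$

Here $D^1=[0,1]$, and (B′) holds with $\tilde u=(3/4,3/4)$ and $\varepsilon=1/8$. Feasibility gives $u_2\ge1-Zu_1$ with $u_1$ constant. Hence $v=1$, attained at $(0,1)$. For $A=\{y<Z\}$ and $u=(0,1-1_A)$,

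$$L(u,y)=1-E[1_A(1-y/Z)].$$

This is less than 1 unless $A$ is null.

(b) Let $N\ge2$ and $T=r/(r-1)$. Put $t_0=0$ and, for $1\le k\le N$,

$$t_k=T^{(k-1)/(N-1)},\qquad \delta_k=t_k-t_{k-1}.$$

Take $\Xi=\{1,\dots,N\}$ with $\sigma(\{k\})=G\delta_k/t_k$, where $G>0$ is the normalizing constant. Let $\mathcal F_k$ be generated by $\min(\xi,k)$, and define

$$U=\{1\ge x_1\ge\dots\ge x_N\ge0\},\qquad f(\xi,x)=\sum_{j\le\xi}\delta_jx_j-1,\qquad f_0(\xi,x)=-t_\xi x_\xi.$$

A history $x^k$ has a feasible completion exactly when its completion by zeros is feasible. That depends on $\xi$ only through $\min(\xi,k)$, so (C) holds by Lemma 2. Condition (B) holds with $\tilde u=0$ and $\varepsilon=1$. On $D(\xi)$,

$$0\le t_\xi x_\xi\le\sum_{j\le\xi}\delta_jx_j\le1,$$

so (2.5) holds with $\alpha=0$ and $\Delta=1$.

For nonanticipative $u$, the component $u_k$ has a constant value $z_k$ on $\{\xi\ge k\}$, and $I(u)=-G\sum_k\delta_kz_k$. The constraint in scenario $N$ gives $I(u)\ge-G$ for feasible $u$, with equality at $(1,0,\dots,0)$. Thus $v=-G$ and $E\alpha-v=G$.

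Now take $u\equiv(1,\dots,1)$ and any $0\le y\le r$. Since $t_1=\delta_1=1$,

$$L(u,y)\le G\sum_{k=1}^N\frac{\delta_k}{t_k}\big(-t_k+r(t_k-1)\big)=v-G\sum_{k=2}^N\delta_k\Big(\frac r{t_k}-(r-1)\Big).$$

As $N\to\infty$, the last sum tends to $\int_1^T(r/t-r+1)\,dt=\kappa(r)$. It exceeds $\kappa'$ for large $N$. ∎

This is the precise sense of the optimality announced in the abstract and in §1, and it is narrower than the wording of the abstract may suggest. The number $\kappa(r)$ is the best coefficient of $E\alpha-v$ in (2.6). We do not claim that it is the best coefficient of the larger quantity $E\Delta$.

## 4. A distributed stochastic control problem

We close with a model having several stages, infinite-dimensional controls and a continuum of state constraints.

Let $O\subset\mathbb R^d$ be a bounded open set, and let $X_k=L^2(O)$. The states $z_k\in C(\bar O)$ evolve by

$$z_0=0,\qquad z_k=T_k(\xi)(z_{k-1}+u_k).$$

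The operators $T_k(\xi):L^2(O)\to C(\bar O)$ are linear and uniformly bounded, and $T_k(\cdot)z$ is $\mathcal F_k$-measurable for each $z$. We assume the maximum principle: $T_kz\le1$ whenever $z\le1$ almost everywhere. The example to keep in mind is an implicit time step for the heat equation with random conductivity.

The set $U$ is defined by $0\le u_k\le M$ for all $k$. It has empty interior in $X$. The inequalities are

$$z_k(s)-1\le0,\qquad(k,s)\in S=\{1,\dots,N\}\times\bar O.$$

Let $f_0$ be jointly measurable and convex in the controls, with $0\le f_0\le\Delta$ on $U$ for a constant $\Delta>0$.

The zero control satisfies (B) with $\varepsilon=1$. By the maximum principle, a history that has respected the constraints can be completed by zero controls. Hence $D$ is nonanticipative, with $G_k$ defined by the control bounds and the first $k$ state constraints. Lemma 2 gives (C).

Theorem 1 now applies to $I(u)=\rho(f_0(u))$ for any convex, nondecreasing, continuous $\rho:L^1\to\mathbb R$, such as conditional value-at-risk. It furnishes random measures $\bar y_k$ on $\bar O$ with

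$$E\sum_k|\bar y_k|\le I(0)-v.$$

A feasible control is optimal exactly when it minimizes $L(\cdot,\bar y)$ over $\mathcal A$ and each $\bar y_k$ is a.s. carried by the contact set $\{z_k=1\}$.

For the expected cost, (2.11) gives a rate for the penalty method. If $R>\Delta$, then

$$0\le v-\inf_{u\in\mathcal A}\{I(u)+R\,EV(u)\}\le\frac{\Delta^2}{2(R-\Delta)}.\tag{4.1}$$

Suppose $R>2\Delta$ and $u$ is within $\eta$ of this infimum, so that $I(u)+R\,EV(u)\le v+\eta$. Comparison with (4.1) for $R/2$ yields

$$EV(u)\le\frac2R\Big(\eta+\frac{\Delta^2}{R-2\Delta}\Big).$$

For a given cost range $\Delta$, neither estimate depends on the number of time steps, the operators $T_k$ or their distribution.
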